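# The Max-Cut Relaxation with Triangle Inequalities Has Integrality Ratio α + (log n)^(−ω(1))

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\alpha=0.87856\cdots$ be the Goemans–Williamson constant. Xu and Zhang showed that, on complete graphs with $n$ vertices and positive weights, the triangle inequalities raise the ratio of the semidefinite programming (SDP) relaxation of max-cut above $\alpha$, by an amount depending on $n$ and the weights. We prove that the worst-case gain is smaller than every negative power of $\log n$. For all large $n$, with $k=\lfloor\exp(c\sqrt{\log\log n})\rfloor$ and an absolute constant $c>0$, there is an unweighted $n$-vertex graph whose maximum cut is at most $\alpha+2^{-k}$ times the value of the relaxation. This remains true when all valid inequalities on at most $k$ vertices are added. The construction uses no unique game. Its main ingredient is an inequality of Borell's type, with exponentially small error, for a random walk on a quotient of a product of Reed–Muller codes.

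**Key words:** max-cut, semidefinite programming relaxation, triangle inequalities, integrality gap.

**AMS subject classification:** 90C22, 90C27, 68W25.

## 1. Introduction

Goemans and Williamson [10] proved that the maximum cut of a graph is at least $\alpha$ times the value of its SDP relaxation, and Feige and Schechtman [8] proved that this constant is best possible. The triangle inequalities are the standard way to strengthen the relaxation. Khot and Vishnoi [15] showed that they do not change the constant.

They do help on graphs of any given size. Xu and Zhang [21] obtained the ratio $\alpha+\Omega(1/(n^2W))$ for complete graphs with positive weights, where $W$ is the largest weight divided by the smallest. For maximum degree $\Delta$, the work of Feige, Karpinski and Langberg [7] and of Hsieh and Kothari [12] has led to the ratio $\alpha+\Omega(1/(\Delta\log\Delta))$ of Buhai et al. [4]. This allows weights, and so gives $\alpha+\Omega(1/(n\log n))$ for every graph. Chang, Ghoshal and Lee [5] obtain $\alpha+2^{-O(d)}$ from solutions of rank $d$. How large is the true gain as a function of $n$? In particular, is it as large as a negative power of $\log n$?

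The known gap instances do not answer this question. Those of [15], of Raghavendra and Steurer [20], and the much smaller ones of Barak et al. [1] start from a unique game, and their analyses lose its completeness error. By the rounding theorem of Gupta and Talwar [11], this error is at least of order $1/\log n$ in a gap instance.

In this paper we pass this barrier. We construct $n$-vertex graphs on which the ratio of the maximum cut to the relaxation is at most
$$\alpha+\exp\big(-\exp(c\sqrt{\log\log n})\big),$$
even with all valid inequalities on $\exp(c\sqrt{\log\log n})$ vertices. Thus the ratio $\alpha+\epsilon$ is reached with $\log n=(\log\frac1\epsilon)^{O(\log\log(1/\epsilon))}$, and no rounding procedure can guarantee $\alpha+(\log n)^{-A}$ times the value of the relaxation, for any fixed $A$. For fixed $\epsilon$, the instances of [1] withstand inequalities on many more vertices than ours do. Our improvement is in the error.

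In Section 2 we construct an alphabet of unit vectors whose linear functionals vary on many scales. In Section 3 we define a random walk on words over this alphabet, and obtain a feasible SDP solution from its leading odd eigenfunctions. In Section 4 we show that these eigenfunctions are Gaussian up to an exponentially small error, while general functions satisfy much rougher Gaussian estimates. In Section 5 we compare an arbitrary cut with a hyperplane cut. The rough errors turn out to be proportional to the distance between the two cuts, and a spectral gap absorbs them.

Several ideas come from earlier work. Noise on Reed–Muller codes is the short code of [1]. Our rough invariance argument follows [1, 14, 17, 18]. Quotients by a group were used for gap instances in [6, 15]. Smoothing on geometrically decreasing scales appears in Kane's generator [13], and nearly optimal cuts are compared with halfspaces in [4].

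Throughout, logarithms are to base 2, and $c,C$ are positive absolute constants. The parameter $J$ is a large power of two. A quantity is *negligible*, written $\mathrm{negl}$, if it is $O(2^{-cJ})$. Norms and inner products of functions refer to the uniform probability measure, and $\|\cdot\|$ is the $L^2$ norm. We write $\varphi,\Phi$ for the standard normal density and distribution function, and $\mathbf i=\sqrt{-1}$. Put
$$B(\nu)=\frac2\pi\arcsin\nu,\qquad \lambda_\nu(t)=2\Phi\Big(\frac{\nu t}{\sqrt{1-\nu^2}}\Big)-1 .$$
Finally, $\rho=0.68915\cdots$ is the number with $\alpha=(1+B(\rho))/(1+\rho)$.

## 2. The relaxation and an alphabet of unit vectors

For nonnegative weights $w_{uv}$, let $v(MC)$ be the maximum weight of a cut. Let CUT denote the convex hull of the matrices $yy^T$, where $y$ is a sign vector of the relevant length. Consider

$$\begin{array}{lll}(MCR_k)&\text{maximize}&\frac12\sum_{u<v}w_{uv}(1-Z_{uv})\\&\text{subject to}&Z\succeq0,\quad Z_{uu}=1\text{ for all }u,\\&&\text{every principal submatrix of order at most }k\text{ is in CUT.}\end{array}$$

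The case $k=3$ is the relaxation with the triangle inequalities.

Let $2^a=4J^2$ and $d=J^6$. A *letter* is a pair $(z,x)$, where $z\in\mathbb F_2$ and $x=(x_0,x_1,\dots,x_J)\in\mathbb F_2\times(\mathbb F_2^a)^J$. It has $b=aJ+2$ bits. The set of letters is $\Omega$. For $\beta\in(\mathbb F_2^a)^J$ put $\chi_\beta(x)=(-1)^{\sum_{j\ge1}\beta_j\cdot x_j}$.

Fix a set $\mathcal B$ of $d$ such vectors with the following properties:

- no block $\beta_j$ is the all-one vector;
- distinct members differ in at least two blocks;
- $|\mathbb E_{\beta\in\mathcal B}\chi_\beta(x)|\le J^{-2}$ whenever $(x_1,\dots,x_J)\ne0$.

To find it, choose the vectors independently and uniformly subject to the first condition. The second fails with probability $o(1)$. Each $\chi_\beta(x)$ in the third has mean at most $1/(2^a-1)$ in absolute value. By Hoeffding's inequality, the third therefore fails with probability at most $2^{aJ+1}e^{-J^2/8}$.

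Put $\delta_j=2^{-j}/J$ and $\xi(x)=\sum_{j=1}^J\delta_j1[x_j=0]$. Define unit vectors
$$\psi(z,x)=\frac{(-1)^z\,\mathbf i^{x_0}e^{\mathbf i\xi(x)}}{\sqrt d}\,\big(\chi_\beta(x)\big)_{\beta\in\mathcal B}\in\mathbb C^d=\mathbb R^{2d}.$$
Let $\kappa(x,x')$ be the real inner product of $\psi(0,x)$ and $\psi(0,x')$. Let $V$ be the space of functions on $\Omega$ spanned by the $2d$ real coordinates of $\psi$. Averaging over $x_0$ first shows that these coordinates are orthogonal, with squared norm $1/(2d)$. Hence the orthogonal projection $\Pi_V$ has kernel $2d(-1)^{z+z'}\kappa(x,x')$, and $\|F\|_\infty\le\sqrt{2d}\,\|F\|$ for $F\in V$.

**Lemma 2.1** *A symmetric matrix of order at most $J$, with unit diagonal and other entries in $[-J^{-2},J^{-2}]$, is in CUT. So is the Gram matrix of any $J$ or fewer vectors $\psi(z,x)$, repetitions allowed.*

**Proof:** The first matrix is a convex combination of the identity and of matrices obtained from the identity by inserting one symmetric pair of entries $\pm1$. All of these are in CUT. For the second assertion, $|\kappa(x,x')|\le J^{-2}$ when $x\neq x'$; the value is zero if only $x_0$ differs. Repeating a vector or changing its sign preserves membership in CUT. □

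For $u^0,u^1\in\mathbb F_2^a$ and $\varepsilon\in\{0,1\}^a$, let $u^\varepsilon=(u^{\varepsilon_1}_1,\dots,u^{\varepsilon_a}_a)$. Define
$$\nabla_jF=\sum_\varepsilon(-1)^{|\varepsilon|}F\big|_{x_j=u^\varepsilon}.$$
This is a function of $u^0,u^1$ and of the bits outside block $j$. The next lemma says that every function in $V$ has differences on every scale $\delta_j$.

**Lemma 2.2** *For $F\in V$ and $1\le j\le J$,*
$$\|\nabla_jF\|_\infty\le\delta_j\sqrt{2d}\,\|F\|,\qquad\|\nabla_jF\|^2\ge2^{-a-1}\delta_j^2\|F\|^2 .$$

**Proof:** Write $F=(-1)^z\,\mathrm{Re}\,(\mathbf i^{x_0}e^{\mathbf i\xi}\sum_\beta c_\beta\chi_\beta)$, so that $\|F\|^2=\frac12\sum|c_\beta|^2$. The difference vanishes unless $u^0$ and $u^1$ differ in every bit, which has probability $2^{-a}$. In that case it equals $\pm\sum_u(-1)^{|u|}F|_{x_j=u}$. Since $\beta_j$ is not the all-one vector,
$$\sum_u(-1)^{|u|+\beta_j\cdot u}e^{\mathbf i\delta_j1[u=0]}=e^{\mathbf i\delta_j}-1 .$$
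So the difference has the same form as $F$, with block $j$ deleted and each $c_\beta$ multiplied by $\pm(e^{\mathbf i\delta_j}-1)$. The members of $\mathcal B$ remain distinct after this deletion. Both bounds follow from $\delta_j^2/2\le|e^{\mathbf i\delta_j}-1|^2\le\delta_j^2$. □

We also need to produce $\kappa$ with a polynomial of low degree.

**Lemma 2.3** *Let $0\le t\le1/(128J^2)$. There is a polynomial $q(x,x',\omega)$ over $\mathbb F_2$, of degree at most one in $(x,x')$ and at most $C_1\log J$ in the auxiliary bits $\omega$, with*
$$|\mathbb E_\omega(-1)^{q(x,x',\omega)}-t\kappa(x,x')|\le4^{-J}.$$
*Here $C_1$ is an absolute integer. Moreover, exchanging $x$ and $x'$ has the same effect on $q$ as flipping the first bit of $\omega$.*

**Proof:** Let $\mathcal P_h$ be the class of functions $\mathbb E_\omega(-1)^q$, where $q$ has degree at most one in $(x,x')$ and at most $h$ in $\omega$. Adding polynomials with disjoint auxiliary bits shows that $\mathcal P_h$ is closed under products. An average of $2^l$ of its members lies in $\mathcal P_{h+l}$, because $l$ new bits can select the member.

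The class $\mathcal P_2$ contains $0,\pm1,\frac12$, all characters, and the indicators of affine subspaces. Hence $\mathcal P_{O(\log J)}$ contains $\mathbb E_\beta\chi_\beta(x+x')$ and $y=(\xi(x)-\xi(x'))/2$. Now
$$64J^2t\,\kappa=\mathbb E_\beta\chi_\beta(x+x')\sum_{u,u'\in\{0,1\}}1[x_0=u,\,x_0'=u']\sum_{l\ge0}\mathrm{Re}(\mathbf i^{u-u'+l})\frac{64J^2t\,2^l}{l!}\,y^l .$$
Each fraction lies in $[0,1]$. Keep the terms with $l<4J$, and expand each fraction to $4J$ binary digits. This gives $64J^2$ members of $\mathcal P_{O(\log J)}$ whose average is within $4^{-J}$ of $t\kappa$. Finally, let a new first bit choose between the two orders of $x,x'$. □

## 3. The graph and its relaxation value

We use the parameters
$$\eta=J^{-11},\quad p=2^{-s}=J^{-C_2},\quad K=J^{C_3},\quad\tau=2^{-2K},\quad L=3J^{C_4},$$
$$r_1=s+\log K,\qquad r=s+r_1+C_1\log J .$$
The absolute integers $C_2,C_3,C_4$ are taken sufficiently large, in this order. Constants in estimates that display $p$ or $\eta$ do not depend on them.

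Let $I=\mathbb F_2^L$. A *word* is a map $X=(z,x):I\to\Omega$ in which $z$ is a polynomial of degree at most $r$, and each bit of $x$ is a polynomial of degree at most $r_1$. The words form a group $\mathcal X$ under addition, and
$$\log|\mathcal X|\le b(L+1)^r\le\exp(C\log^2J).\tag{3.1}$$
Write $\bar X=(z+1,x)$. A function $f$ is *odd* if $f(\bar X)=-f(X)$, and *even* if $f(\bar X)=f(X)$.

Recall that a uniformly random polynomial of degree at most $h$ has independent uniform values at any $2^h$ points. For $h\ge1$, the same holds on any affinely independent set.

Let $D\subseteq I$ be the common zero set of $s$ independent uniformly random affine functions. Let $U=(U_z,U_x)$ be a uniformly random word with the smaller degree bounds $r-s$ and $r_1-s$. Its letters are $K$-wise independent. Let the bits of $\omega$ be uniformly random affine functions on $I$. All these choices are independent. Define two random steps, and denote their Markov operators by the same symbols:
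$$R:\ X\mapsto X+1_DU,\qquad\quad Q:\ (z,x)\mapsto\big(z+1_D\,q(x,x',\omega),\ x'\big),\quad x'=x+1_DU_x .$$
Here $q$ comes from Lemma 2.3 with $t=2d\mu$, and $\mu\in[\frac12J^{-9},J^{-9}]$ will be fixed shortly.

Both steps stay in $\mathcal X$. For fixed random choices each is a bijection, and its inverse is an equally likely step. So $R$ and $Q$ are self-adjoint. They commute with $X\mapsto\bar X$ and with affine permutations of $I$.

Let $H$ be the space of mean-zero functions on $\Omega$. For $S\subseteq I$, regard $H^{\otimes S}$ as a space of functions of the letters $X_i$, $i\in S$. For $|S|\le J$ these spaces are embedded isometrically in $L^2(\mathcal X)$ and are mutually orthogonal. Let $H_j$ be their sum over $|S|=j$. Let $H_{\le k}=H_0\oplus\dots\oplus H_k$, with orthogonal complement $H_{>k}$.

**Lemma 3.1** *Let $j,k\le J$.*

*(a) If $|S|=j$, then $R$ and $Q$ preserve $H^{\otimes S}$. On this space they are within $O(j^2p^2)$, in operator norm, of $(1-p)^j$ and $((1-p)+p\mu\Pi_V)^{\otimes S}$ respectively. For $j=1$ the errors are $0$ and at most $4^{-J}$.*

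*(b) We have $R\succeq0$, and $R\preceq1-ckp$ on $H_{>k}$.*

**Proof:** (a) For fixed random choices, a step acts by a permutation of $\Omega$ on each letter, so it preserves $H^{\otimes S}$. Points belong to $D$ pairwise independently with probability $p$. Hence $|D\cap S|\ge2$ has probability at most $j^2p^2$. If $D\cap S=\{i\}$, only the $i$th factor is affected. On this factor $R$ acts as zero, and by Lemma 2.3 $Q$ acts as $\mu\Pi_V$ up to $4^{-J}$. Expanding the tensor powers to first order in $p$ gives the claim.

(b) Each character of $\mathcal X$ is an eigenfunction of $R$. Its eigenvalue is the probability, over $D$, that it is trivial on all words $1_DU$. When it is not, say that $D$ *detects* it. Represent the character by sets $S_1,\dots,S_b\subseteq I$, one for each bit, each of minimum size. For a character in $H_{>k}$, their union $S$ has more than $k$ points.

By pairwise independence, the zero set of $s'$ random affine functions meets a set of size $w\le2^{s'-1}$ in exactly one point with probability at least $w2^{-s'-1}$. If all $|S_l|\le k$, apply this to $S$ with $s'=s$. The detection probability is then at least $kp/2$.

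Otherwise some $S_l$ has size $w>k$. Let $r'\in\{r,r_1\}$ be the degree bound of this bit. For $s\le s'\le r'$, cut $D'$ out of $D$ by $s'-s$ further random affine equations. If $|S_l\cap D'|$ is odd, then $D$ detects the character. There are three cases.

- If $w\le2^{s-1}$, take $s'=s$. The probability is at least $kp/2$.
- If $2^{s-1}<w\le2^{r'-1}$, take $s'$ with $\frac14<w2^{-s'}\le\frac12$. The probability is at least $\frac18$.
- If $w>2^{r'-1}$, take $s'=r'$. By Reed–Muller duality, $1_{S_l}$ has Hamming distance $w$ from the polynomials of degree less than $L-r'$. By [2, Theorem 1], such a set meets a uniformly random flat of codimension $r'$ in an odd number of points with probability at least $\min(w2^{-r'-1},c)$. With probability at least $\frac12$ our equations have independent linear parts, and then $D'$ is such a flat. □

Our random walk is
$$T=R^mQ^{2m}R^m\succeq0,\qquad\text{where }m\text{ is even and }(1-p)^{2m}(1-p+p\mu)^{2m}=\rho .$$
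To solve this equation, first put $\mu=J^{-9}$ and take the largest even $m$ for which the left side is at least $\rho$. Then $m=\Theta(1/p)$, and the left side is $\rho+O(p)$. Halving $\mu$ lowers it by $\Omega(J^{-9})$, so an intermediate $\mu$ gives equality.

Let $\mathcal V\subseteq H_1$ consist of the functions $\sum_iF_i(X_i)$ with all $F_i\in V$. Lemma 3.1 gives
$$\|T\ell-\rho\ell\|\le\mathrm{negl}\cdot\|\ell\|\qquad(\ell\in\mathcal V).\tag{3.2}$$

Identify $I$ with $\mathbb F^3$, where $\mathbb F$ is the field of order $2^{L/3}$. Let $\Gamma$ be the group of maps
$$(y_1,y_2,y_3)\mapsto(y_1+t,\ y_2+ty_3,\ y_3),$$
where $t$ runs over a fixed additive subgroup of $\mathbb F$ of order $1/\tau$. It acts freely on $I$. A function on $\mathcal X$ is *invariant* if it is unchanged by $X\mapsto X\circ\pi$ for all $\pi\in\Gamma$.

**Definition 3.2** *The vertices of the graph $G_J$ are the $\Gamma$-orbits $[X]$ of words. Let $X$ be uniform, and let $Y$ be obtained from $X$ by $T$. The weight of a pair of distinct vertices is the probability that it equals $\{[X],[\bar Y]\}$.*

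The objective value of a matrix $Z$ with unit diagonal is thus $\frac12\mathbb E(1-Z_{[X],[\bar Y]})$.

**Theorem 3.3** *For the graph $G_J$, it holds that $v(MCR_J)\ge\frac12(1+\rho)-\mathrm{negl}$.*

**Proof:** Define $\mathbf v(X)=\big(2^{-L/2}\sum_{i\in O}\psi(X_i)\big)_O$, where $O$ runs over the orbits of $\Gamma$ in $I$. Its coordinates are invariant functions in $\mathcal V$, and $\mathbb E|\mathbf v|^2=1$. By (3.2),
$$\mathbb E\langle\mathbf v(X),\mathbf v(\bar Y)\rangle\le-\rho+\mathrm{negl}.\tag{3.3}$$
For any two words,
$$\langle\mathbf v(X),\mathbf v(X')\rangle=\sum_{\pi\in\Gamma}\mathcal K(X,X'\circ\pi),\qquad\mathcal K(X,X')=\mathbb E_i\langle\psi(X_i),\psi(X'_i)\rangle .$$
We show that, outside a small set of words, only one term of this sum matters.

For a polynomial $z$ of degree at most $r$, its $r$-fold derivative in directions $h_1,\dots,h_r$ is an alternating multilinear form $\tilde z(h)$. Its analytic rank is $\mathrm{ar}(z)=-\log\mathbb E_h(-1)^{\tilde z(h)}$. Lovett [16] proved that $\mathrm{ar}(z+z')\le\mathrm{ar}(z)+\mathrm{ar}(z')$. Also, $r$ applications of the Cauchy–Schwarz inequality give $|\mathbb E(-1)^{z+z''}|\le2^{-\mathrm{ar}(z)/2^r}$ whenever $\deg z''<r$.

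The Fourier coefficients of $\kappa$ have absolute sum at most $2^b$, and $r_1<r$. With $r_0=2^r(b+4K)$, it follows that
$$\mathrm{ar}(z+z')>r_0\quad\Longrightarrow\quad|\mathcal K(X,X')|\le\tau^2 .\tag{3.4}$$

Call $X$ *generic* if $\mathrm{ar}(z+z\circ\pi)>Jr_0$ for every nonidentity $\pi\in\Gamma$. This is a property of the orbit. Let $M$ be the linear part of such a $\pi$. Its fixed space has codimension $L/3$. For uniform $z$, the form $\tilde z$ is a uniform alternating form, so
$$\mathbb E_z2^{-\mathrm{ar}(z+z\circ\pi)}=\Pr_h[h_1\wedge\dots\wedge h_r=Mh_1\wedge\dots\wedge Mh_r]\le2^{r+1-L/3}.$$
Indeed, equality requires that the $h_l$ be dependent or that $Mh_1$ lie in their span. By Markov's inequality and a union bound, $X$ is generic with probability at least $1-\tau^2$ when $C_4$ is large.

Take at most $J$ generic orbits. Join two of them if they have representatives with $\mathrm{ar}(z+z')\le r_0$. Choose a spanning forest of this auxiliary graph, and choose representatives $X_u$ that satisfy the inequality on every edge of the forest. If $u,v$ are in the same component, then $\mathrm{ar}(z_u+z_v)\le(J-1)r_0$. By subadditivity and genericity, $\mathrm{ar}(z_u+z_v\circ\pi)>r_0$ for every nonidentity $\pi$. For different components this holds for every $\pi$. Thus (3.4) gives
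$$|\langle\mathbf v(X_u),\mathbf v(X_v)\rangle-\mathcal K(X_u,X_v)|\le\tau\tag{3.5}$$
for all $u,v$, including $u=v$. The matrix $(\mathcal K(X_u,X_v))$ is in CUT by Lemma 2.1.

Now replace $\mathbf v$ by zero on the other orbits. Put $Z_{uu}=1$, and $Z_{uv}=(1-J^2\tau)\langle\mathbf v(X_u),\mathbf v(X_v)\rangle$ for $u\ne v$. Since $|\mathbf v|^2\le1+\tau$, we have $Z\succeq0$. By (3.5), its restriction to at most $J$ generic orbits is a convex combination of $(\mathcal K(X_u,X_v))$ and a matrix of the first kind in Lemma 2.1. The other orbits can be given independent signs. So $Z$ is feasible.

Before the replacement we had $|\mathbf v|^2\le1/\tau$ everywhere. Hence $\mathbb EZ_{[X],[\bar Y]}$ differs from the left side of (3.3) by $O(J^2\tau)$. □

## 4. Fine and rough Gaussian approximation

A *linear form* will mean an invariant function $\ell=\sum_iF_i(X_i)\in\mathcal V$ with $\|\ell\|=1$. Since $\Gamma$ acts freely, $\|F_i\|^2\le\tau$ for every $i$. We begin with a moment computation.

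**Lemma 4.1** *Let $(\zeta_i)_{i\in I}$ be $K$-wise independent uniform signs, independent of the real random variables $(W_i)_{i\in I}$. Suppose that the $W_i$ are independent on every affinely independent set. Suppose also that $|W_i|\le Mu_i$ for constants with $\sum u_i^2\le1$, $u_i^2\le\tau$ and $M^2\le K/20$. Then $S=\sum\zeta_iW_i$ satisfies*
$$|\mathbb Ee^{\mathbf iS}-e^{-\mathbb ES^2/2}|\le2^{-K}.$$

**Proof:** Odd moments of order less than $K$ vanish. For $2l\le K$, only tuples in which every index occurs an even number of times contribute to $\mathbb ES^{2l}$. Compare this moment with the Gaussian moment $(2l-1)!!(\sum\mathbb EW_i^2)^l$. Terms with $l$ distinct, affinely independent indices agree.

The affine span of $j$ points has at most $2^{j-1}$ elements. So the remaining $l$-tuples have $\sum u_{i_1}^2\cdots u_{i_l}^2\le2^l\tau$, and the two moments differ by at most $(2l-1)!!(2M^2)^l\tau$. Both moments are at most $(2l-1)!!M^{2l}$. Taylor's formula now bounds the error by $\tau e^{M^2}+2(eM^2/K)^{K/2}\le2^{-K}$. □

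Moments control only frequencies of size polynomial in $J$. The scales in the alphabet will control the others, up to $2^J$. In the next lemma, the distance between two laws is the supremum distance between their distribution functions.

**Lemma 4.2** *Let $\ell$ be a linear form. Let $(N,\nu)$ be either $(T,\rho)$ or $(R^j,(1-p)^j)$ with $j\ge1$. Let $X$ be uniform, and let $Y$ be obtained from $X$ by $N$. Then the distance between the law of $\ell(Y)$ given $X$ and the normal law with mean $\nu\ell(X)$ and variance $1-\nu^2$ has negligible expectation. Also, the law of $\ell(X)$ is at negligible distance from the standard normal law.*

**Proof:** Put
$$A_X(\theta)=\mathbb E[e^{\mathbf i\theta\ell(Y)}\mid X],\qquad A^0_X(\theta)=e^{\mathbf i\theta\nu\ell(X)-\theta^2(1-\nu^2)/2},\qquad\Lambda^2=8J4^a/p .$$
We claim that $\mathbb E|A_X(\theta)-A_X^0(\theta)|$ is negligible, uniformly for $|\theta|\le2^J$.

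First let $|\theta|\le2J\Lambda$. If $Y'$ is a second copy of $Y$, independent given $X$, then
$$\mathbb E|A_X-A^0_X|^2=\mathbb Ee^{\mathbf i\theta(\ell(Y)-\ell(Y'))}-2e^{-\theta^2(1-\nu^2)/2}\,\mathrm{Re}\,\mathbb Ee^{\mathbf i\theta(\ell(Y)-\nu\ell(X))}+e^{-\theta^2(1-\nu^2)}.$$
The increments of the walk do not depend on the initial polynomial $z$. So both sums in the exponents have the form $\sum\zeta_iW_i$, with $\zeta_i=(-1)^{z(i)}$. Here $W_i$ depends only on the values at $i$ of the other random polynomials. Lemma 4.1 applies with $M=4J\Lambda\sqrt{2d}$, when $C_3$ is large. By Lemma 3.1(a) and (3.2), the two variances are $2\theta^2(1-\nu^2)$ and $\theta^2(1-\nu^2)$ up to negligible errors. Hence the display is negligible.

Now let $2J\Lambda\le|\theta|\le2^J$. Then $A_X^0$ is negligible, because $1-\nu^2\ge p$. Choose $l\in\{1,\dots,J\}$ with $\Lambda\le|\theta|\delta_l\le2\Lambda$. The last step of $N$ adds a word $1_DU$. Condition on everything except this $U$. By Chebyshev's inequality, $\sum_{i\in D}\|F_i\|^2\ge p/2$ outside an event of probability at most $4\tau/p$.

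Apply the Cauchy–Schwarz inequality once to each of the $a$ independent polynomials in block $l$ of $U_x$. Then apply Jensen's inequality to the remaining polynomials. This gives
$$\big|\mathbb E_Ue^{\mathbf i\theta\ell(Y)}\big|^{2^a}\le\mathbb E\exp\Big(\mathbf i\theta\sum_{i\in D}\nabla_lF_i\Big),$$
where block $l$ is sampled twice on the right. The arguments of each $\nabla_lF_i$ are uniform. By Lemma 2.2, Lemma 4.1 applies with $\zeta_i=(-1)^{U_z(i)}$ and $M=2\Lambda\sqrt{2d}$. Outside the exceptional event, the variance is at least $2^{-a-2}\Lambda^2p=2J2^a$. The right side is therefore at most $e^{-J2^a}+2^{-K}$, whose $2^a$th root is negligible. This proves the claim.

By the smoothing inequality [9, Section XVI.3], the distance in question is at most
$$C\int_{-2^J}^{2^J}\frac{|A_X(\theta)-A^0_X(\theta)|}{|\theta|}\,d\theta+\frac{C2^{-J}}{\sqrt{1-\nu^2}} .$$
Take expectations. Use the claim for $|\theta|\ge2^{-J}$, and $\mathbb E|A_X-A_X^0|\le2|\theta|$ otherwise.

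The last assertion follows in the same way. At low frequencies apply Lemma 4.1 to $\theta\ell(X)$. At high frequencies use $\mathbb Ee^{\mathbf i\theta\ell}=\mathbb EA_X(\theta)$. □

Put $h=\mathrm{sgn}\,\ell$, with $\mathrm{sgn}\,0=0$. Lemma 4.2, the identity $\mathbb E\ell^2=1$ and the Gaussian arcsine formula show that
$$\|Nh-\lambda_\nu(\ell)\|_1,\qquad|\langle h,Nh\rangle-B(\nu)|,\qquad\big|\mathbb E|\ell|-\sqrt{2/\pi}\big|\qquad\text{are negligible.}\tag{4.1}$$

We turn to general functions. A function $g\in H_{\le k}$ is a multilinear polynomial in the nontrivial characters of the individual letters. Let $\tilde g$ be the result of replacing these characters by independent standard normal variables.

**Lemma 4.3** *Let $1\le k\le J$, and let $g_1,g_2\in H_{\le k}$ be invariant, with norms at most one. Then $\|g_1\|_6\le C^k$. If the third partial derivatives of a smooth function $\Psi:\mathbb R^2\to\mathbb R$ are bounded at each point $u$ by $M(1+|u|)^3$, then*
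$$|\mathbb E\Psi(g_1,g_2)-\mathbb E\Psi(\tilde g_1,\tilde g_2)|\le MC^k\sqrt p .$$

**Proof:** We use hypercontractivity [18, Section 3]. A multilinear polynomial $P$ of degree $k$ in independent letters, some of which may have been replaced by normal variables, has $\|P\|_6\le(C|\Omega|)^k\|P\|$. When all have been replaced, $\|P\|_6\le5^{k/2}\|P\|$.

Suppose first that the letters are fully independent. By invariance, the terms containing a given letter have squared norm at most $k\tau$. These squared norms sum to at most $k$. Replace the letters one at a time, and expand $\Psi$ to second order in the terms containing the letter replaced. The first two moments agree. By Hölder's inequality, the total remainder is at most $M(C|\Omega|)^{6k}k\sqrt{k\tau}\le M\tau^{1/3}$. The same argument with the function $u^6$ gives
$$\|P\|_6\le5^{k/2}\|P\|+\mathrm{negl}\tag{4.2}$$
for every sum $P$ of some of the terms of $g_1$ or $g_2$. Since $6k\le K$, (4.2) also holds for $K$-wise independent uniform letters. This proves the first assertion.

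It remains to pass from a random word to independent letters. A suitable linear map of $y_1$ onto $\mathbb F_2^s$ splits $I$ into $1/p$ parallel flats, which $\Gamma$ permutes transitively. Replace the letters on these flats by independent ones, one flat at a time.

For each flat $D$, the words $X$ and $X+1_DU$ have the same law. Thus the letters on the current flat are $K$-wise independent and uniform given all the others, both before and after their replacement. So the expansions to second order agree again. By invariance, the terms meeting this flat have squared norm at most $kp$. By (4.2) and Hölder's inequality, each replacement costs at most $MC^kp^{3/2}$. There are $1/p$ replacements. □

**Lemma 4.4** *Fix $A>0$, and let $C_2$ be sufficiently large in terms of $A$. Let $g$ be odd and invariant with $\|g\|\le1$. Let $G=R^jg$, where $\nu=(1-p)^{2j}\in[0.5,0.96]$. Then:*

*(a) $\mathbb E|G|\le\sqrt{B(\nu)}+J^{-A}$.*

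*(b) If $\ell$ is a linear form and $\varphi_v$ is the centered normal density of variance $v\in[\eta,4\eta]$, then*
$$\mathbb E\,G^2\varphi_v(\ell)\le\frac{\varphi(0)\,\nu}{\sqrt{1-\nu^2}}+O(\eta).$$

**Proof:** Let $g^{(l)}$ be the component of $g$ in $H_l$. Put $g_*=\sum_{l\le k}g^{(l)}$ and $G_*=\sum_{l\le k}\nu^{l/2}g^{(l)}$. Lemma 3.1 gives $\|G-G_*\|\le e^{-ck}+O(k^2p)$. Take $k$ to be a large multiple of $\log J$, and then take $C_2$ large.

Apply Lemma 4.3 to $(G_*,\ell)$, with the test functions $(u_1^2+J^{-2A-2})^{1/2}$ and $u_1^2\varphi_v(u_2)$. In both cases $M$ is a power of $J$ independent of $C_2$. So it suffices to estimate the Gaussian versions. Note that $\tilde G_*=\mathcal U_{\sqrt\nu}\,\tilde g_*$, where $\mathcal U$ denotes the Gaussian noise operator.

(a) Negating the variables attached to odd characters negates $\tilde G_*$. Hence $F=\mathrm{sgn}\,\tilde G_*$ has mean zero. Borell's theorem [3], in the form used in [18], states that $\langle F,\mathcal U_\nu F\rangle\le B(\nu)$ for every mean-zero $F$ with values in $[-1,1]$. Therefore $\mathbb E|\tilde G_*|=\langle\mathcal U_{\sqrt\nu}F,\tilde g_*\rangle\le\sqrt{B(\nu)}$.

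(b) Rotate the normal variables so that $\tilde\ell$ is the first of them. For the orthonormal Hermite polynomials $\mathsf h_l$, Mehler's formula gives
$$\mathsf M(t):=\sum_l\nu^l\mathsf h_l(t)^2=(1-\nu^2)^{-1/2}e^{\nu t^2/(1+\nu)} .$$
Expand $\tilde g_*$ in Hermite polynomials. For each fixed Hermite monomial in the other variables, apply the Cauchy–Schwarz inequality to the sum over $l$. A nonconstant monomial carries an extra factor of at most $\nu$. For the constant monomial the term $l=0$ is absent, since $\mathbb E\tilde g_*=0$. Thus
$$\mathbb E[\tilde G_*^2\mid\tilde\ell=t]\le\max\{\nu\mathsf M(t),\ \mathsf M(t)-1\}.$$
We have $\mathsf M(t)\varphi(t)\le\mathsf M(0)\varphi(0)$ and $\mathsf M(0)-1\le\nu\mathsf M(0)$. So the right side, multiplied by $\varphi(t)$, is at most $\varphi(0)(\nu\mathsf M(0)+t^2/2)$. Integrating against $\varphi_v$ proves (b). □

## 5. Analysis of the maximum cut

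In this section $f:\mathcal X\to[-1,1]$ is odd and invariant. Given a linear form $\ell$, put
$$h=\mathrm{sgn}\,\ell,\qquad e=f-h,\qquad\Delta=\mathbb E\,|e|\min(|\ell|,2).$$
Then $|e|\le2$ and $e\ell\le0$. For $(N,\nu)$ as in Lemma 4.2, (4.1) gives
$$\langle f,Nf\rangle=B(\nu)-2\,\mathbb E|e|\lambda_\nu(|\ell|)+\langle e,Ne\rangle\pm\mathrm{negl}.\tag{5.1}$$
The point of the next lemma is that the rough error $\eta$ is multiplied by $\Delta$.

**Lemma 5.1** *If $\nu=(1-p)^{2j}\in[0.5,0.95]$, then*
$$\langle e,R^{2j}e\rangle\le2\,\mathbb E|e|\lambda_\nu(|\ell|)+O(\eta)\Delta+\mathrm{negl}.$$

**Proof:** Choose an odd invariant $g$ with $\|g\|\le1$ and $\|R^je\|=\langle e,R^jg\rangle$. Write $e=e_1+e_2$, where $e_1=e\,1[|\ell|\le\eta^2]$.

We have $\|e_2\|_1\le\Delta/\eta^2$. Split $R^jg$ into its components in $H_{\le k}$ and $H_{>k}$. By Lemmas 4.3 and 3.1,
$$|\langle e_2,R^jg\rangle|\le C^k\|e_2\|_{4/3}+\exp(-ck)\|e_2\|\le2C^k(\Delta/\eta^2)^{3/4}+2\exp(-ck)(\Delta/\eta^2)^{1/2}.$$
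Take $k=O(\log J)$ with $\exp(-ck)\le\eta^2$. There is then an absolute constant $A$, independent of $C_2$, such that the right side is $O(\eta\sqrt\Delta)$ whenever $\Delta\le J^{-A}$.

*Case 1: $\Delta>J^{-A}$.* The norm $\|R^jf\|$ equals $\langle f,R^jg'\rangle\le\mathbb E|R^jg'|$ for some odd invariant $g'$ with $\|g'\|\le1$. Lemma 4.4(a), with exponent $A+12$, gives $\|R^jf\|^2\le B(\nu)+\eta\Delta$. Now use (5.1).

*Case 2: $\Delta\le J^{-A}$.* It remains to estimate the contribution of $e_1$. Choose $j_1<j$ such that $\nu_1=(1-p)^{j_1}$ satisfies $1-\nu_1^2\in[\eta,2\eta]$. Put $G=R^{j-j_1}g$, and let $Y$ be obtained from a uniform $X$ by $R^{j_1}$. Then $\langle e_1,R^jg\rangle=\mathbb E\,e_1(X)G(Y)$.

For $t>0$ and $u=\ell(X)$ with $0<|u|\le\eta^2$,
$$e_1(X)G(Y)-t|e_1(X)||u|\le2\big(-\mathrm{sgn}(u)G(Y)-t|u|\big)_+ .$$
Extend the right side by $|G(Y)|$ at $u=0$ and by zero for $|u|>\eta^2$. The inequality then holds everywhere. As a function of $u$, this majorant has integral at most $G(Y)^2/t$ and total variation at most $6|G(Y)|$.

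Put $v=(1+\eta)(1-\nu_1^2)/\nu_1^2$. On $|u|\le\eta^2$, the normal density with mean $\nu_1y$ and variance $1-\nu_1^2$ is at most $(1+O(\eta))\varphi_v(y)$. This follows from $(u-\nu_1y)^2\ge\nu_1^2y^2/(1+\eta)-u^2/\eta$.

By reversibility, Lemma 4.2 applies to $\ell(X)$ given $Y$. Replacing this conditional law by the normal one costs at most $6|G(Y)|$ times their distance. The cost has negligible expectation by the Cauchy–Schwarz inequality. Hence, uniformly in $t$,
$$\langle e_1,R^jg\rangle\le t\,\mathbb E|e_1||\ell|+\frac{1+O(\eta)}t\,\mathbb E\,G^2\varphi_v(\ell)+\mathrm{negl}.$$
Apply Lemma 4.4(b) with parameter $\nu/\nu_1^2=\nu+O(\eta)$, and optimize $t$. Since $\lambda_\nu'(0)=2\varphi(0)\nu/\sqrt{1-\nu^2}$, we obtain
$$\|R^je\|\le\Big[(2\lambda_\nu'(0)+O(\eta))\,\mathbb E|e_1||\ell|\Big]^{1/2}+O(\eta\sqrt\Delta)+\mathrm{negl}.$$
On the support of $e_1$ we have $\lambda_\nu'(0)|\ell|\le\lambda_\nu(|\ell|)+O(\eta)|\ell|$. Also $\mathbb E|e_1||\ell|\le\Delta$. Squaring completes the proof. □

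We now use the spectral gap of $T$ to remove the term $O(\eta)\Delta$.

**Theorem 5.2** *Every odd invariant $f:\mathcal X\to[-1,1]$ satisfies $\langle f,Tf\rangle\le B(\rho)+\mathrm{negl}$.*

**Proof:** Let $\Pi$ be the orthogonal projection onto $\mathcal V$. Choose an even $m'$ such that
$$\sigma:=(1-p)^{m'}=\rho\exp(\gamma),\qquad J^{-10}\le\gamma\le2J^{-10}.$$
Choose the linear form $\ell$ so that $\Pi f$ is a nonnegative multiple of $\ell$. We establish three facts.

**Fact 1.** On odd functions, $T\preceq\exp(-3\gamma)R^{m'}+2\gamma\rho\,\Pi+\eta R^m$.

Take $k=O(\log J)$ so that $R^m\preceq\eta$ on $H_{>k}$. On this space $T\preceq R^{2m}\preceq\eta R^m$.

On $H_{\le k}$ we have $R^m\succeq\exp(-Ck)$. So, for large $C_2$, the term $\eta R^m$ absorbs the errors $O(k^2p)$ made in replacing $T$ and $R^{m'}$ by the tensor powers from Lemma 3.1. Put $\rho_0=(1-p)^{4m}$, and note that $\rho_0\le\rho\exp(-c\mu)\le\rho\exp(-2\gamma)$. On a tensor with $j_1$ factors in $V$ and $j_2$ factors in its orthogonal complement in $H$, the operator replacing $T$ has eigenvalue
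$$\rho^{j_1}\rho_0^{j_2}\le\sigma^{j_1+j_2}\exp(-(j_1+3j_2)\gamma).$$
For odd functions, $j_2=0$ forces $j_1$ to be odd. So $j_1+3j_2\ge3$ except on $\mathcal V$. There the excess is $\rho-\exp(-3\gamma)\sigma\le2\gamma\rho$.

**Fact 2.** $\rho\|\Pi e\|^2\le0.6\,\Delta+\mathrm{negl}$.

The function $\ell'=\Pi h/\|\Pi h\|$ is a linear form. By (4.1),
$$\|\Pi h\|=\langle h,\ell'\rangle\le\mathbb E|\ell'|\le\langle h,\ell\rangle+\mathrm{negl}.$$
Thus the component of $\Pi h$ orthogonal to $\ell$ is negligible. Consequently $\|\Pi e\|^2\le y^2+\mathrm{negl}$, where $y=-\langle e,\ell\rangle=\mathbb E|e||\ell|$. Since $\langle f,\ell\rangle\ge0$, we have $y\le\mathbb E|\ell|$. The Cauchy–Schwarz inequality gives
$$y^2\le\Delta\cdot\mathbb E|e|\max(|\ell|,\ell^2/2)\le\Delta\big(\mathbb E|\ell|+2\,\mathbb E(\ell^2/2-|\ell|)_+\big).$$
By Lemma 4.2 and $\mathbb E\ell^2=1$, the last factor converges to its Gaussian value, which is $\sqrt{2/\pi}+2\Phi(-2)<0.85$. Finally, $0.85\rho<0.6$.

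**Fact 3.** For $t\ge0$, $\ \exp(-3\gamma)\lambda_\sigma(t)\le\lambda_\rho(t)-0.8\gamma\min(t,2)$.

Put $u=\rho t/\sqrt{1-\rho^2}=(0.951\cdots)t$. The derivative of the left side at $\gamma=0$ is $-w(t)$, where
$$w(t)=3(2\Phi(u)-1)-\frac{2u\varphi(u)}{1-\rho^2},\qquad\frac{dw}{du}=2\varphi(u)\Big(3-\frac{1-u^2}{1-\rho^2}\Big)\ge2.19\,\varphi(u)(1+1.7u^2).$$
So $w$ is increasing. By convexity in $u^2$, we have $\exp(u^2/2)\le1+1.7u^2$ for $u\le2$. Hence $w'(t)\ge0.83$ on $[0,2]$, and $w(t)\ge0.83\min(t,2)$. The second derivative in $\gamma$ is $O(\min(t,2))$, so Fact 3 holds for large $J$.

Apply Fact 1 to $e$, and apply Lemma 5.1 to both $R^{m'}$ and $R^m$. Their parameters are $\sigma\approx0.69$ and $\rho_0^{1/4}\approx0.91$. The second application gives $\langle e,R^me\rangle\le O(\Delta)+\mathrm{negl}$. With Facts 2 and 3 we get
$$\langle e,Te\rangle\le2\,\mathbb E|e|\lambda_\rho(|\ell|)-\big(1.6\gamma-1.2\gamma-O(\eta)\big)\Delta+\mathrm{negl}.$$
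The bracket is positive because $\eta=o(\gamma)$. Now (5.1), with $N=T$, proves the theorem. □

**Corollary 5.3** *For the graph $G_J$, it holds that $v(MC)\le\frac12(1+B(\rho))+\mathrm{negl}$.*

**Proof:** A cut is an invariant function $F:\mathcal X\to\{-1,1\}$. Let $F_0$ and $F_1$ be its even and odd parts. The weight of the cut is
$$\tfrac12\big(1-\mathbb EF(X)F(\bar Y)\big)=\tfrac12\big(1-\langle F_0,TF_0\rangle+\langle F_1,TF_1\rangle\big).$$
Use $T\succeq0$, and apply Theorem 5.2 to $F_1$. □

We arrive at the main result.

**Theorem 5.4** *There is an absolute constant $c>0$ with the following property. For every sufficiently large $n$, with $k=\lfloor\exp(c\sqrt{\log\log n})\rfloor$, there is a simple unweighted graph on $n$ vertices for which*
$$0<v(MC)\le(\alpha+2^{-k})\,v(MCR_k).$$
*In particular, for every fixed $A$ and all large $n$, the worst-case ratio $v(MC)/v(MCR_3)$ on $n$ vertices is less than $\alpha+(\log n)^{-A}$.*

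**Proof:** By Theorem 3.3 and Corollary 5.3, the weighted graph $G_J$ has $v(MC)/v(MCR_J)\le\alpha+\mathrm{negl}$. By (3.1), it has $n_0\le\exp\exp(C\log^2J)$ vertices.

To remove the weights, take $n_1=4^Jn_0^3$ copies of each vertex. Join each copy of $u$ to each copy of $v\ne u$ independently with probability $w_{uv}$. The expected size of any cut is $n_1^2$ times the expected weight of a random cut of $G_J$. Repeating the rows and columns of $Z$ gives a feasible solution, whose expected value is $n_1^2$ times that of $Z$.

By Hoeffding's inequality, each of these $2^{n_0n_1}+1$ quantities deviates from its mean by more than $2^{-J}n_1^2$ with probability at most $2\exp(-4n_0n_1)$. So some outcome has ratio at most $\alpha+\mathrm{negl}$. It still has at most $\exp\exp(C\log^2J)$ vertices, with a larger $C$.

Given $n$, take the largest power of two $J$ for which this bound is at most $n$, and add isolated vertices. Then $\log J=\Omega(\sqrt{\log\log n})$. For small enough $c$ we have $k\le\sqrt J$, so the solution is feasible for $(MCR_k)$ and the negligible error is at most $2^{-k}$. The last assertion follows because $k/\log\log n\to\infty$. □

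Giving every non-edge the weight $n^{-3}$ increases the ratio by at most $1/n$. So, with a smaller $c$, the same bound holds in the setting of [21], for complete graphs with positive weights and $W=n^3$.

To summarize, the worst-case gain from the triangle inequalities, or from all valid inequalities on any fixed number of vertices, decays faster than every negative power of $\log n$. This is a statement about these relaxations. It is not a hardness result, and it does not cover the Sherali–Adams or Lasserre hierarchies. We have not determined whether the gain can be as small as $n^{-c}$, or whether the dependence on the rank in [5] is necessary.

## References

[1] B. Barak, P. Gopalan, J. Håstad, R. Meka, P. Raghavendra and D. Steurer, Making the long code shorter, with applications to the Unique Games Conjecture, arXiv:1111.0405.

[2] A. Bhattacharyya, S. Kopparty, G. Schoenebeck, M. Sudan and D. Zuckerman, Optimal testing of Reed–Muller codes, *FOCS*, 2010; arXiv:0910.0641.

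[3] C. Borell, Geometric bounds on the Ornstein–Uhlenbeck velocity process, *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 1985 (70): 1–13.

[4] R.-D. Buhai, S. Ghoshal, N. Huang, P. Kothari, E. Lee, K. Makarychev and Y. Makarychev, Optimal algorithms and hardness for Max-Cut in bounded degree graphs, arXiv:2610.27216.

[5] H.-C. Chang, S. Ghoshal and E. Lee, Max Cut with small-dimensional SDP solutions, arXiv:2604.13971.

[6] N. Devanur, S. Khot, R. Saket and N. Vishnoi, Integrality gaps for sparsest cut and minimum linear arrangement problems, *STOC*, 2006.

[7] U. Feige, M. Karpinski and M. Langberg, Improved approximation of max-cut on graphs of bounded degree, *Journal of Algorithms*, 2002 (43): 201–219.

[8] U. Feige and G. Schechtman, On the optimality of the random hyperplane rounding technique for MAX CUT, *Random Structures and Algorithms*, 2002 (20): 403–440.

[9] W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II, second edition, Wiley, 1971.

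[10] M.X. Goemans and D.P. Williamson, Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming, *Journal of the ACM*, 1995 (42): 1115–1145.

[11] A. Gupta and K. Talwar, Approximating unique games, *SODA*, 2006.

[12] J.-T. Hsieh and P. Kothari, Approximating Max-Cut on bounded degree graphs: tighter analysis of the FKL algorithm, *ICALP*, 2023.

[13] D. Kane, A polylogarithmic PRG for degree 2 threshold functions in the Gaussian setting, *CCC*, 2015.

[14] D. Kane and R. Meka, A PRG for Lipschitz functions of polynomials with applications to sparsest cut, *STOC*, 2013; arXiv:1211.1109.

[15] S. Khot and N. Vishnoi, The Unique Games Conjecture, integrality gap for cut problems and embeddability of negative type metrics into $\ell_1$, *Journal of the ACM*, 2015 (62); arXiv:1305.4581.

[16] S. Lovett, The analytic rank of tensors and its applications, *Discrete Analysis*, 2019:7.

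[17] R. Meka and D. Zuckerman, Pseudorandom generators for polynomial threshold functions, *SIAM Journal on Computing*, 2013 (42): 1275–1301.

[18] E. Mossel, R. O'Donnell and K. Oleszkiewicz, Noise stability of functions with low influences: invariance and optimality, *Annals of Mathematics*, 2010 (171): 295–341.

[19] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014. (Chapters 9–11 give textbook treatments of the results quoted from [3] and [18].)

[20] P. Raghavendra and D. Steurer, Integrality gaps for strong SDP relaxations of Unique Games, *FOCS*, 2009.

[21] D. Xu and S. Zhang, Approximation bounds for quadratic maximization with semidefinite programming relaxation, manuscript, December 2002.
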